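# TERMINATION AND A FOURTH-POWER FARRELL LAW FOR DISCRIMINATION-STANDARDIZED CLASSIFICATION TESTS ON SORTED 2PL BANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gap-free classification tests of Anonymous (2027) standardize their alternatives by item discrimination. They therefore see an item only through its success probability at the cutoff. On identical items, this permits the optimal order $\delta^{-2}\log\log(1/\delta)$ at distance $\delta$ from the cutoff. We determine what standardization costs on infinite two-parameter logistic banks that are sorted by decreasing information, used without replacement, and have cutoff probabilities bounded away from 0 and 1.

Let $\mathcal I_n$ be the cutoff information in the first $n$ items. For nondecreasing $\varphi$, some valid standardized rule stops almost surely off the cutoff on every such bank with $\mathcal I_n\ge\varphi(\log n)$ eventually if and only if $\int^\infty\varphi(L)^2L^{-2}\,dL=\infty$. On banks with $\mathcal I_n\sim\log n$, the worst-case, worst-scale information consumed is $(2/\kappa)\,\delta^{-4}\log\log(1/\delta)$, where $2/\kappa\approx0.560$ is explicit. One e-process attains this value in probability. No valid standardized rule improves the constant, even with adaptive item selection.

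## 1 INTRODUCTION

A computerized classification test (CCT) administers items until it can certify that an ability lies above or below a cutoff. Anonymous (2027), called the source paper below, gives two such tests for the two-parameter logistic (2PL) model. Neither needs an indifference region. One follows a shrinking reference ability. The other mixes over dyadic alternatives and, on identical centered items, matches the order of the lower bound of Farrell (1964).

Both tests divide the displacement of each reference ability by the discrimination of the current item. The discrimination then cancels from the evidence process. This loses nothing when items are identical. However, the source paper's known-truth experiment uses a heterogeneous bank without replacement, in order of decreasing information. We ask how far standardized tests can be improved under that design.

We call a rule *standardized* if it may use the ranks and cutoff probabilities of the items, but not their numerical discriminations. For infinite sorted banks with cutoff probabilities bounded away from 0 and 1, we prove the following.

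- **Failure of the existing rules.** On an explicit bank with infinite information, both source rules at levels 0.05 run forever with probability at least 0.8 at every gap up to 0.1 (Proposition 3.1).
- **An improved rule.** For bounded per-item signal, a standardized feedback rule stops by item $n$ with probability tending to one once $\delta^2\mathcal I_n$ exceeds $(1+\epsilon)\sqrt{(2/\kappa)\log n\,\log\log\log n}$ (Theorem 4.2).
- **A fourth-power law.** In the worst case over banks with $\mathcal I_n\sim\log n$, the information cost $\delta^{-2}\log\log(1/\delta)$ becomes $\delta^{-4}\log\log(1/\delta)$. We find the exact constant (Theorem 5.1).
- **An integral test.** We characterize the guaranteed rates of information growth under which a standardized rule can terminate almost surely (Theorem 5.2).

There are three close precedents. Kakutani (1948) settles singularity for a *known* signal sequence. Farrell (1964) treats a *constant* signal of unknown size. Wei et al. (2019) treat an unknown monotone Gaussian signal at a *fixed* sample size $n$, and show that the critical squared norm has order $\sqrt{\log n}$. Here neither the shape nor the horizon is known, and a single error budget must last forever. Appendix A gives further comparisons.

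The lower bounds concern standardized rules, and the unfavorable bank may depend on the rule. The upper bounds hold in probability or almost surely; we do not bound mean test length. Error control is finite-sample, given correct cutoff probabilities.

## 2 PROBLEM SETUP

Item $j\ge1$ has success probability $p_j(\theta)=1/(1+e^{-a_j(\theta-b_j)})$, with $a_j>0$. Responses $Y_j$ are independent given $\theta$, and each item is used at most once. Fix a cutoff $\theta_c$ and a sequence of cutoff probabilities $p_j=p_j(\theta_c)\in[p_*,1-p_*]$, where $p_*>0$. Put

$$
I_j=a_j^2p_j(1-p_j),\qquad \mathcal I_n=\sum_{j\le n}I_j,\qquad \delta=|\theta-\theta_c|.
$$

The bank is **sorted** if $I_1\ge I_2\ge\cdots$. Every positive nonincreasing sequence $(I_j)$ arises from a 2PL bank with the given $(p_j)$.

A **standardized rule** consists of a predictable item policy, a possibly infinite stopping time $\tau$, and a decision. These may depend on item indices, $(p_j)$, observed responses and independent randomness, but not on $(I_j)$. The rule is **valid** if, on every sorted bank,

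$$
\sup_{\theta\ge\theta_c}\Pr_\theta(\text{fail})\le\alpha_0,\qquad
\sup_{\theta\le\theta_c}\Pr_\theta(\text{pass})\le\alpha_1. \tag{1}
$$

The levels are positive and fixed, with $\bar\alpha=\alpha_0+\alpha_1<1$. We measure test length on the information scale by $\mathcal I_\tau$. For a rule that follows the sorted order, this is the information consumed. Both source algorithms are standardized when run in that order, because their updates involve an item only through $\operatorname{logit}p_j$.

It is convenient to write

$$
X_j=\frac{Y_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad f_j=(\theta-\theta_c)\sqrt{I_j}.
$$

Relative to its cutoff law, $X_j$ has density $\exp(f_jx-\psi_j(f_j))$, where $\psi_j$ is its cumulant generating function at the cutoff. For a constant $B$ depending only on $p_*$,

$$
\psi_j(0)=\psi_j'(0)=0,\quad \psi_j''(0)=1,\quad 0<\psi_j''\le B,\quad |\psi_j'''|\le B. \tag{2}
$$

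For any real sequence $f$, let $P_f$ be the resulting law of all responses and the rule's randomness. Put $\mu_j=\psi_j'(f_j)=\mathbb E_fX_j$. The cutoff law $P_0$ is common to all banks, and (1) gives $P_0(\tau<\infty)\le\bar\alpha$.

## 3 THE SHRINKING AND MIXTURE RULES ON A SORTED BANK

We first recall the benchmark when discriminations may be used. Take the Robbins–Siegmund probability measure (Robbins, 1970)

$$
\nu(du)=\frac{du}{u\log(1/u)\,(\log\log(1/u))^2},\qquad 0<u<e^{-e},
$$

and mix over it the likelihood ratios of $\theta_c\pm u$ against $\theta_c$. On any sorted bank with $\mathcal I_\infty=\infty$, this classical test stops almost surely off the cutoff. As $\delta\downarrow0$, it needs information at most $(2+o_P(1))\delta^{-2}\log\log(1/\delta)$. Indeed, the components with $u\sim\delta$ have log evidence $(1+o_P(1))\delta^2\mathcal I_n/2$ and mass $(\log(1/\delta))^{-1-o(1)}$.

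The two source rules do not share this termination property.

**Proposition 3.1 (Nontermination despite infinite information).** *Let $b_j=\theta_c$ and $a_j=2/\sqrt j$, so that $I_j=1/j$. Let $\alpha_0=\alpha_1=0.05$. For every $0<\delta\le0.1$, each of Algorithms 1 and 2 of the source paper, run in the sorted order, has $\Pr_\theta(\tau=\infty)\ge0.8$.*

Appendix B.1 gives the proof. Weights tailored to this one bank would repair the example. The next section gives one rule that works without knowing the shape of the bank.

## 4 AN IMPROVED FEEDBACK CCT

Define

$$
q(x)=\frac{e^x-1}{x},\qquad J(x)=\int_0^xq(z)\,dz,\qquad \kappa=\min_{x>0}\frac{4J(x)}{x^2}, \tag{3}
$$

with $q(0)=1$. The ratio diverges at $0$ and $\infty$, so the minimum is attained at some point $c^2$, with $c>0$. Numerically, $c^2\approx2.493$ and $\kappa\approx3.571$.

Administer the items in order and put $S_t=\sum_{s\le t}X_s$. We multiply a shrinking scale $d_t\approx t^{-1/2}$ by an increasing function of the current standardized score:

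$$
d_t=2(\sqrt t-\sqrt{t-1}),\qquad
\omega(x)=2\int_0^ce^{yx-y^2/2}\,dy,\qquad
r_t=d_t\,\omega\!\left(\frac{S_{t-1}}{\sqrt t}\right). \tag{4}
$$

For a deterministic nonnegative sequence $\eta=(\eta_t)$, set

$$
R_n(\eta)=\exp\sum_{t\le n}\big(\eta_tr_tX_t-\psi_t(\eta_tr_t)\big). \tag{5}
$$

Identifying a number with a constant sequence, define

$$
M_n=\int R_n(\eta)\,\nu(d\eta),\qquad
G_n=\int\exp\Big(uS_n-\sum_{t\le n}\psi_t(u)\Big)\nu(du).
$$

The process $G$ is a continuous counterpart of the source paper's mixture. It detects a signal concentrated at one time scale, while $M$ collects evidence spread over many. Let $R^-,M^-,G^-$ be the same processes with each $(Y_j,p_j)$ replaced by $(1-Y_j,1-p_j)$.

> **Algorithm F: Feedback CCT**
>
> **Input:** Cutoff probabilities in sorted order; levels $\alpha_0,\alpha_1$.
>
> For $n=1,2,\dots$:
> 1. Administer item $n$ and update $M,G,M^-,G^-$.
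> 2. If $M_n+G_n\ge2/\alpha_1$, return "pass".
> 3. Otherwise, if $M_n^-+G_n^-\ge2/\alpha_0$, return "fail".

**Proposition 4.1 (Anytime validity).** *Algorithm F is standardized and valid. This remains true if $M,M^-$ are replaced by $R(\eta),R^-(\eta)$ for any fixed nonnegative sequence $\eta$.*

**Theorem 4.2 (Uniform stopping threshold).** *Fix $F,\epsilon>0$, and for large $n$ put*

$$
\rho_n=\sqrt{(2/\kappa)\,\log n\,\log\log\log n}.
$$

*As $n\to\infty$, Algorithm F satisfies $\Pr_\theta(\tau\le n)\to1$, uniformly over sorted banks and abilities with $\delta\sqrt{I_1}\le F$ and $\delta^2\mathcal I_n\ge(1+\epsilon)\rho_n$.*

**Proof idea and interpretation.** Informative items raise the standardized score, and (4) responds by raising the stake. Unless $G$ already detects the signal, $\sum r_tX_t$ has drift at least about $\kappa c^2\delta^2\mathcal I_n$, whatever the shape of the bank. At the threshold its variance is about $\kappa c^4\log n$. Thus the relevant clock is $\log n$, and mixing over $\eta$ costs an iterated logarithm of that clock. Appendices B.2 and B.3 give the proof.

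## 5 THE LIMITS OF STANDARDIZATION

Call a sorted bank **logarithmic** if $\mathcal I_n/\log n\to1$. The bank of Proposition 3.1 is an example. For small $\delta$, put

$$
\mathcal N(\delta)=\frac2\kappa\,\delta^{-4}\log\log(1/\delta).
$$

**Theorem 5.1 (Fourth-power Farrell law).** *Fix $\epsilon\in(0,1)$.*

*(a) On every logarithmic bank, Algorithm F satisfies*

$$
\lim_{\delta\downarrow0}\Pr_{\theta_c\pm\delta}\big(\mathcal I_\tau\le(1+\epsilon)\mathcal N(\delta)\big)=1.
$$

*(b) For every valid standardized rule, there is a logarithmic bank on which*

$$
\limsup_{\delta\downarrow0}\Pr_{\theta_c+\delta}\big(\mathcal I_\tau>(1-\epsilon)\mathcal N(\delta)\big)\ge1-\alpha_0-\alpha_1.
$$

The bank in (b) stays fixed as $\delta$ varies. The rule may know in advance that $\mathcal I_n\sim\log n$. On that same bank, known discriminations give the order $\delta^{-2}\log\log(1/\delta)$. As in Farrell's theorem, the lower bound is asserted along a sequence of gaps. It also shows that no valid standardized rule satisfies Theorem 4.2 with a smaller constant in $\rho_n$.

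We next ask when termination is possible at all. For nondecreasing $\varphi:[1,\infty)\to(0,\infty)$, let $\mathcal B_\varphi$ consist of the sorted banks with $\mathcal I_n\ge\varphi(\log n)$ for all sufficiently large $n$.

**Theorem 5.2 (Integral test for termination).**

*(a) If $\int_1^\infty\varphi(L)^2L^{-2}\,dL=\infty$, there is a valid standardized rule, depending on $\varphi$, that stops almost surely at every $\theta\ne\theta_c$ on every bank in $\mathcal B_\varphi$.*

*(b) If the integral is finite, then for every valid standardized rule there is a bank in $\mathcal B_\varphi$ on which $\Pr_\theta(\tau=\infty)>0$ for Lebesgue-almost every $\theta\in\mathbb R$.*

For example, a guarantee $\mathcal I_n\ge\sqrt{\log n/\log\log n}$ is enough, but $\mathcal I_n\ge\sqrt{\log n}/\log\log n$ is not. With known discriminations, any unbounded growth is enough.

**Proof idea and interpretation.** Both lower bounds take $\sqrt{I_j}$ to be a staircase with rare drops at random positions on the logarithmic time axis. A rule that knows the positions gains information proportional to the frequency of drops. A standardized rule gains only in proportion to its square. In Theorem 5.1, the least favorable frequency is $\delta^2/c^2$, which produces the fourth power. In Theorem 5.2, the frequency has order $\varphi(L)/L$, which produces the integral.

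## 6 CONCLUSION

The source paper's optimal local order does not extend from identical items to all sorted banks, and no change to its mixture can restore that order while the rule remains standardized. The worst-case cost on logarithmic banks is a fourth power of the inverse gap. Below the integral-test boundary, even termination cannot be guaranteed. Feedback from the running score attains both limits.

The unfavorable banks accumulate information very slowly, so these results do not predict savings at ordinary test lengths. They identify an assumption that any extension of the source theorem needs: either numerical discriminations or a restriction on how item information decays.

## A RELATED WORK

### A.1 Open-ended tests

Predictable alternatives go back to Robbins and Siegmund (1972). Proposition 4.1 is an instance of that principle, as are the source paper's validity results. Dividing the null stopping probability among disjoint time windows is the standard route to Farrell-type bounds. Ramdas (2026) characterizes sequential testability for i.i.d. models. Our observations have signals that vanish at an unknown rate, so they fall outside that setting.

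### A.2 Monotone and hidden signals

The factor $\sqrt{\log n}$ in Theorem 4.2 is the fixed-sample order of Wei et al. (2019), and our staircases follow their idea of sparse perturbations across geometric scales. The additional square-root factor resembles the adaptation cost of Spokoiny (1996). Averaging likelihood ratios over scales is studied by Chan and Walther (2013). Lemma B.1 is an exponential relative of the reversed Hardy inequalities for monotone sequences (Renaud, 1986).

Square summability of occurrence probabilities also appears in the detection of coins biased at hidden renewal times (Harris and Keane, 1997; Levin et al., 2001). There the law of the hidden times is specified. Theorem 5.2 requires termination on every bank in a deterministic class.

## B PROOFS

**Roadmap.** Appendix B.1 proves the two propositions. Appendix B.2 collects estimates for the feedback rule, which B.3 and B.4 turn into the upper bounds. Appendix B.5 constructs random banks, and B.6 and B.7 prove the lower bounds.

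We use two classical results.

- **Ville (1939).** A nonnegative supermartingale starting at $z$ ever reaches $x>0$ with probability at most $z/x$.
- **Kakutani (1948).** If $Q_j$ and $P_j$ are equivalent probability measures and $\sum_j\mathbb E_{P_j}(\sqrt{dQ_j/dP_j}-1)^2<\infty$, then their infinite products are equivalent.

By (2), the relative entropy between the laws of $X_j$ at parameters $f_j$ and $f_j'$ is at most $B(f_j-f_j')^2/2$. Hence $P_f$ and $P_{f'}$ are equivalent whenever $\|f-f'\|_2<\infty$. Pinsker's inequality, applied either to the full response sequence or to the first $n$ steps of a standardized rule, gives

$$
|P_f(\tau\le n)-P_{f'}(\tau\le n)|\le\sqrt B\,\min\big\{\|f-f'\|_2,\ \sqrt n\,\|f-f'\|_\infty\big\}. \tag{6}
$$

The second bound uses the chain rule for relative entropy, so it allows adaptive item selection.

### B.1 Validity and nontermination

*Proof of Proposition 4.1.* For $u\ge0\ge f_t$, convexity gives

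$$
\mathbb E e^{uX_t-\psi_t(u)}=e^{\psi_t(f_t+u)-\psi_t(f_t)-\psi_t(u)}\le1.
$$

The stake $r_t$ is positive and predictable. Thus $R(\eta)$, $M$ and $G$ are nonnegative supermartingales starting at one whenever $\theta\le\theta_c$. Apply Ville's inequality to the relevant average. The other side is symmetric. None of the processes involves $(I_j)$. ∎

*Proof of Proposition 3.1.* By symmetry take $\theta>\theta_c$. Here $X_t=\pm1$, $0\le\mu_t\le0.1/\sqrt t$, and $\psi_t(u)=\log\cosh u\ge u^2/2-u^4/12$. By Hoeffding's lemma, for deterministic $(v_t)$ the process

$$
\exp\sum_{t\le n}\big(v_t(X_t-\mu_t)-v_t^2/2\big) \tag{7}
$$

is a supermartingale.

The shrinking rule uses natural parameters $u_t=\sqrt{\log20}/(2\sqrt t)$. These satisfy $u_t^2\le3/4$ and $\mu_t\le0.116\,u_t$. Its log evidence for passing is therefore at most

$$
\sum_{t\le n}u_t(X_t-\mu_t)-0.32\sum_{t\le n}u_t^2.
$$

The evidence raised to the power $0.64$ is bounded by (7) with $v_t=0.64u_t$. So the pass probability is at most $20^{-0.64}<0.15$.

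Component $k\ge0$ of the source mixture has parameter $u=2^{-k-1}$ and weight $w_k=6/(\pi^2(k+1)^2)$. We have $\psi_t(u)\ge0.475u^2$ and

$$
u\sum_{t\le n}\mu_t\le0.2u\sqrt n\le0.025u^2n+0.4.
$$

Thus the component raised to the power $0.9$ is at most $e^{0.36}$ times (7), with $v_t=0.9u$. The map $x\mapsto x^{0.9}$ is subadditive, and $\sum_kw_k^{0.9}<1.5$. Ville's inequality bounds the crossing probability of the full mixture, and hence of its partial sums, by $1.5\,e^{0.36}\,20^{-0.9}<0.15$.

Each rule returns "fail" with probability at most $0.05$, which proves the claim. ∎

### B.2 Drift and moment estimates

In Appendices B.2–B.4, symmetry lets us assume $\theta>\theta_c$. Then $f$ is positive and nonincreasing. Put

$$
m_t=\frac1{\sqrt t}\sum_{s\le t}f_s,\qquad
\Delta_t=2c\,d_tf_t\,q(cm_t),\qquad
h_t=(\log\log(t+16))^{2/3}.
$$

Note that $t^{-1/2}\le d_t\le2t^{-1/2}$ and $\sum_{t\le n}d_t^2=\log n+O(1)$. Also $f_t\le m_t/\sqrt t$ and $\Delta_t\ge f_t/\sqrt t$. Since $\sum_{t\ge s}t^{-3/2}\le3s^{-1/2}$, every nonincreasing nonnegative sequence $\eta$ satisfies

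$$
\sum_{t\le n}\frac{\eta_tm_t}{t}\le3\sum_{s\le n}\frac{\eta_sf_s}{\sqrt s}\le3\sum_{s\le n}\eta_s\Delta_s. \tag{8}
$$

**Lemma B.1 (Drift dominates information).** *For every $n$, $\ \sum_{t\le n}\Delta_t\ge\kappa c^2\sum_{t\le n}f_t^2$.*

*Proof.* Monotonicity gives $m_t\ge m_u\sqrt{t/u}$ for $t\le u$. The function $q$ is increasing and $d_t=\int_{t-1}^tx^{-1/2}dx$. Hence, by (3),

$$
2c\sum_{t\le u}d_tq(cm_t)\ge2c\int_0^u\frac{q(cm_u\sqrt{x/u})}{\sqrt x}\,dx
=\frac{4\sqrt u\,J(cm_u)}{m_u}\ge\kappa c^2\sum_{t\le u}f_t.
$$

Multiply by $f_u-f_{u+1}$ for $u<n$, and by $f_n$ for $u=n$. Summing over $u$ proves the lemma. ∎

**Lemma B.2 (Moments of the stakes).** *Suppose $h\ge1$ and $m_s\le h$ for all $s\le t$. Put $K=e^{Ch}$, where $C\ge1$ is a sufficiently large constant depending only on $p_*$. Then*

$$
\mu_t\mathbb Er_t\ge\Delta_t-Kt^{-4/3},\qquad
\mathbb Er_t^2\le\kappa c^4d_t^2+\frac{Km_t}t+Kt^{-4/3},\qquad
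\mathbb Er_t^3\le Kt^{-3/2}.
$$

*For $s\le t$,*

$$
|\operatorname{Cov}(r_s,r_t)|\le K/t,\qquad
|\operatorname{Cov}(r_s^2,r_t^2)|\le Ks^{-1/2}t^{-3/2}.
$$

*Proof.* We enlarge $C$ as needed. Put $Z_t=S_{t-1}/\sqrt t$. For $0\le y\le3c$,

$$
\log\mathbb Ee^{yZ_t}=\sum_{i<t}\int_{f_i}^{f_i+y/\sqrt t}\psi_i'(x)\,dx.
$$

Since $0\le\psi_i'(x)\le Bx$ for $x\ge0$, we get $\mathbb Ee^{yZ_t}\le K$. This gives the third-moment bound.

Since $|\psi_i'(x)-x|\le Bx^2/2$, the same logarithm equals

$$
ym_t+\frac{y^2}2+O\Big(t^{-1/2}\Big(1+\sum_{i\le t}f_i^2\Big)\Big).
$$

Now $\sum_{i\le t}f_i^2\le h^2(1+\log t)$. Using $|e^a-e^b|\le\max(e^a,e^b)|a-b|$, we obtain

$$
\big|\mathbb Ee^{yZ_t-y^2/2}-e^{ym_t}\big|\le Kt^{-1/3}. \tag{9}
$$

Integration over $[0,c]$ gives $\mathbb Er_t\ge2c\,d_tq(cm_t)-Kt^{-5/6}$. The first claim follows because $0\le\mu_t\le Bh/\sqrt t$ and $\mu_t\ge f_t-Bh^2/t$.

For the second claim, write

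$$
\omega(x)^2=4\int_0^c\!\!\int_0^ce^{yy'}e^{(y+y')x-(y+y')^2/2}\,dy\,dy'.
$$

Apply (9), the bound $e^{2cm_t}\le1+Km_t$, and the identity $4\int_0^c\int_0^ce^{yy'}dy\,dy'=4J(c^2)=\kappa c^4$.

Finally, take $y,y'\in[0,2c]$, and put $u=y/\sqrt s$ and $u'=y'/\sqrt t$. Then

$$
\log\frac{\mathbb Ee^{yZ_s+y'Z_t}}{\mathbb Ee^{yZ_s}\,\mathbb Ee^{y'Z_t}}
=\sum_{i<s}\int_0^u\!\!\int_0^{u'}\psi_i''(f_i+v+v')\,dv'\,dv
\in\big[0,\,Byy'\sqrt{s/t}\big].
$$

So $|\operatorname{Cov}(e^{yZ_s},e^{y'Z_t})|\le K\sqrt{s/t}$. Integrating against the representations of $\omega$ and $\omega^2$ gives both covariance bounds. ∎

**Lemma B.3 (One large scale suffices).** *Suppose $f_1\le F$ and $m_t>h_n$ for some $t\le n$. Then $P_f(G_t\ge2/\alpha_1)\to1$ as $n\to\infty$, uniformly in such $f$ and $t$.*

*Proof.* There is $\gamma=\gamma(p_*,F)>0$ with $\psi_i''\ge\gamma$ on $[0,F]$. Hence $\mathbb ES_t\ge\gamma h_n\sqrt t$, while $\operatorname{Var}S_t\le Bt$. By Chebyshev's inequality, $S_t\ge\gamma h_n\sqrt t/2$ with probability at least $1-4B/(\gamma h_n)^2$.

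Put $a=\min\{\gamma/(4B),e^{-e}/F\}$ and $u_0=ah_n/\sqrt t$. Since $1\le h_n<F\sqrt t$, we have $a/\sqrt n\le u_0<e^{-e}$. On the preceding event, every $u\in[u_0/2,u_0]$ satisfies

$$
uS_t-\sum_{i\le t}\psi_i(u)\ge a\gamma h_n^2/8.
$$

That interval has $\nu$-mass at least $(\log n)^{-2}$ for large $n$. The lemma follows because $h_n^2/\log\log n\to\infty$. ∎

### B.3 Stopping bounds for the feedback rule

*Proof of Theorem 4.2.* By Lemma B.3, we may assume $m_t\le h_n$ for all $t\le n$. Put $L=\log n$ and $\ell=\log\log L$. Lemma B.2 applies with $K=L^{o(1)}$. All estimates below are uniform in $f$.

Write $\sigma^2=\kappa c^4$ and

$$
\Gamma=\sum_{t\le n}\Delta_t,\qquad W=\sum_{t\le n}r_tX_t,\qquad Q=\sum_{t\le n}r_t^2.
$$

Lemma B.1 gives

$$
\Gamma\ge(1+\epsilon)\,\sigma\sqrt{2L\ell}. \tag{10}
$$

By Lemma B.2 and (8),

$$
\mathbb EW\ge\Gamma-L^{o(1)},\qquad
\mathbb EQ\le\sigma^2L+L^{o(1)}\Gamma,\qquad
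\operatorname{Var}Q\le L^{1+o(1)}.
$$

Split $W$ into $\sum\mu_tr_t$ and the martingale $\sum r_t(X_t-\mu_t)$. The first part has variance at most

$$
2B^2K\sum_{t\le n}\frac{f_t}t\sum_{s\le t}f_s\le2B^2Kh_n\Gamma.
$$

The second has variance at most $B\,\mathbb EQ$. By (10), both variances are $o(\Gamma^2)$. Chebyshev's and Markov's inequalities now show that, with probability tending to one,

$$
W\ge(1-o(1))\Gamma,\qquad
Q\le(1+o(1))\sigma^2L+L^{o(1)}\Gamma,\qquad
\sum_{t\le n}r_t^3\le L.
$$

Let $\eta_*=\sqrt{2\ell/(\sigma^2L)}$. On this event, every $\eta\in[(1-1/\ell)\eta_*,\eta_*]$ satisfies

$$
\begin{aligned}
\log R_n(\eta)&\ge\eta W-\frac{\eta^2}2Q-\frac{B\eta^3}6\sum_{t\le n}r_t^3\\
&\ge(1-o(1))\,\eta_*\Gamma-(1+o(1))\,\ell
\ \ge\ (1+2\epsilon-o(1))\,\ell.
\end{aligned}
$$

The interval has $\nu$-mass $e^{-(1+o(1))\ell}$. Therefore $M_n\ge e^{(2\epsilon-o(1))\ell}$, which exceeds $2/\alpha_1$ for large $n$. ∎

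*Proof of Theorem 5.1(a).* Take $n=\lceil\exp((1+\epsilon/2)\mathcal N(\delta))\rceil$. As $\delta\downarrow0$, we have $\delta^2\mathcal I_n/\rho_n\to\sqrt{1+\epsilon/2}$ and $\delta\sqrt{I_1}\to0$. Theorem 4.2 gives $\Pr(\tau\le n)\to1$. Finally, $\mathcal I_n\le(1+\epsilon)\mathcal N(\delta)$ for small $\delta$. ∎

### B.4 Sufficiency in the integral test

*Proof of Theorem 5.2(a).* Put $x_k=2^{-k/2}\varphi(2^k)$ for $k\ge1$. By monotonicity, the integral diverges exactly when $\sum x_k^2=\infty$. In that case, the Abel–Dini theorem shows that $y_k=x_k/\sum_{i\le k}x_i^2$ satisfies $\sum y_k^2<\infty$ and $\sum x_ky_k=\infty$. Define

$$
N_k=\lceil e^{2^k}\rceil,\qquad \eta_t=\sum_{k:\,N_k\ge t}2^{-k/2}y_k.
$$

This sequence is nonincreasing and is $O((\log(t+1))^{-1/2})$. Moreover,

$$
\sum_t\frac{\eta_t^2}t\le C\sum_{k,k'}2^{-|k-k'|/2}y_ky_{k'}<\infty. \tag{11}
$$

Use Algorithm F with $R(\eta),R^-(\eta)$ in place of $M,M^-$. It is valid by Proposition 4.1.

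Fix a bank in $\mathcal B_\varphi$ and $\theta>\theta_c$. Constants may now depend on both. If $m_t>h_t$ infinitely often, Lemma B.3 with $n=t$ gives almost sure stopping. Otherwise $m_t\le h_t+O(1)$. Lemma B.2 then applies at each $t$ with $K_t=(\log t)^{o(1)}$. In particular, $f_t\le K_t/\sqrt t$ and $\eta_tK_t^2\to0$.

Put $\Gamma_n=\sum_{t\le n}\eta_t\Delta_t$. By Lemma B.1,

$$
\lim_n\Gamma_n=\sum_k2^{-k/2}y_k\sum_{t\le N_k}\Delta_t
\ge\kappa c^2\delta^2\sum_k2^{-k/2}y_k\,\mathcal I_{N_k}=\infty.
$$

By (2),

$$
\log R_n(\eta)\ge\sum_{t\le n}\eta_t\mu_tr_t+\sum_{t\le n}\eta_tr_t(X_t-\mu_t)-\frac B2\sum_{t\le n}\eta_t^2r_t^2.
$$

The first sum has mean at least $\Gamma_n-O(1)$. Its variance is at most

$$
2B^2\sum_{s\le n}\eta_sf_s\sum_{t\ge s}\eta_tK_t^2t^{-3/2}=O(\Gamma_n).
$$

By (11), the third sum has mean at most $O(1)+\sum_{t\le n}(\eta_tK_t)\eta_tm_t/t$. This is $o(\Gamma_n)$ by (8), because $\eta_tK_t\to0$. The second sum is a martingale whose variance is therefore also $o(\Gamma_n)$.

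It follows that $R_n(\eta)\to\infty$ in probability. Hence $P_f(\tau=\infty)=0$. ∎

### B.5 Random staircase banks

Set $L_j=j^{5/4}$ and $T_j=\lceil e^{L_j}\rceil$. For $j\ge2$, block $j$ consists of the items in $(T_{j-1},T_j]$. Put $H_j=L_j-L_{j-1}$, so $H_j\ge H_2>1$ and $H_j\asymp L_j^{1/5}$.

Draw independent variables

$$
\xi_j\sim\operatorname{Bern}(\pi_j),\qquad
V_j\sim\operatorname{Unif}\big[L_{j-1}+\sqrt{H_j},\,L_j\big],
$$

and let $U_j=\lceil e^{V_j}\rceil$. The probabilities $\pi_j$ and positive amplitudes $A_j$ will be deterministic, with $\sum\pi_j=\infty$ and $A_j=O(j^{1/3})$. Define

$$
g_t=\sum_{j\ge2}\frac{\xi_jA_j}{\sqrt{U_j}}\mathbf 1\{t\le U_j\},\qquad
\tilde g_t=\sum_{j\ge2}\frac{\xi_jA_j}{\sqrt{U_j}}\mathbf 1\{T_{j-1}<t\le U_j\}.
$$

Almost surely, $g$ is finite, positive and nonincreasing. Thus $I_t=g_t^2$ defines a sorted bank. The sequence $\tilde g$ is a comparison sequence with independent blocks.

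Since $T_{j-1}/U_j\le2e^{-\sqrt{H_j}}$, there is a deterministic $C_0<\infty$ with

$$
\|g-\tilde g\|_2\le\sum_jA_j\sqrt{T_{j-1}/U_j}\le C_0,\qquad
\sup_{t>T_j}\tilde g_t\le\frac{C_0}{\sqrt{T_j}}. \tag{12}
$$

The summands of $g$ are nonnegative, and those of $\tilde g$ have disjoint supports. Hence, for $T_j\le n\le T_{j+1}$,

$$
\sum_{i\le j}\xi_iA_i^2\le\mathcal I_n\le\Big(C_0+\Big(\sum_{i\le j+1}\xi_iA_i^2\Big)^{1/2}\Big)^2. \tag{13}
$$

For real $x$, define

$$
\Lambda_j(x)=\mathbb E_{U_j}\exp\sum_{T_{j-1}<t\le U_j}\left(\frac{xX_t}{\sqrt{U_j}}-\psi_t\Big(\frac x{\sqrt{U_j}}\Big)\right).
$$

Fix a signed gap $z=\theta-\theta_c$. The average of $P_{z\tilde g}$ over the random bank is a product over blocks. On block $j$, its density relative to $P_0$ is

$$
1+\zeta_j,\qquad \zeta_j=\pi_j\big(\Lambda_j(zA_j)-1\big). \tag{14}
$$

**Lemma B.4 (Evidence in one block).** *Under $P_0$, the variable $\Lambda_j(x)$ is positive, has mean one, and has third moment at most $e^{9Bx^2/2}$. For $x$ in a fixed bounded set, $\operatorname{Var}\Lambda_j(x)\le Cx^2/H_j$ for all $j\ge2$. As $j\to\infty$,*

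$$
\operatorname{Var}\Lambda_j(c)\le(1+o(1))\,\kappa c^4/H_j.
$$

*Proof.* The variable is an average of likelihood ratios. Jensen's inequality and $0\le\psi_t(u)\le Bu^2/2$ give the third-moment bound.

Take independent copies $(V,U)$ and $(V',U')$ of $(V_j,U_j)$. Put $u=x/\sqrt U$ and $u'=x/\sqrt{U'}$. Then

$$
\mathbb E_0\Lambda_j(x)^2=\mathbb E\exp\sum_{T_{j-1}<t\le U\wedge U'}\big(\psi_t(u+u')-\psi_t(u)-\psi_t(u')\big).
$$

By (2), each summand is at most $uu'(1+B|u|+B|u'|)$. The exponent is therefore at most $\beta_jx^2e^{-|V-V'|/2}$, for a deterministic sequence $\beta_j\to1$ that can be chosen uniformly for bounded $x$. The density of $V-V'$ is at most $1/(H_j-\sqrt{H_j})$. Consequently,

$$
\operatorname{Var}\Lambda_j(x)\le\frac1{H_j-\sqrt{H_j}}\int_{\mathbb R}\big(e^{\beta_jx^2e^{-|s|/2}}-1\big)\,ds
=\frac{4J(\beta_jx^2)}{H_j-\sqrt{H_j}}.
$$

Both variance claims follow, using $4J(c^2)=\kappa c^4$ for the second. ∎

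### B.6 Necessity in the integral test

*Proof of Theorem 5.2(b).* Adding $L^{1/3}$ to $\varphi$ keeps the integral finite and shrinks $\mathcal B_\varphi$. So assume $\varphi(L)\ge L^{1/3}$. We have $\sum_k2^{-k}\varphi(2^k)^2<\infty$, and hence $\varphi(L)=o(\sqrt L)$. Choose

$$
A_j=1,\qquad \pi_j=\min\{1,\ 8H_j2^{-k}\varphi(2^{k+1})\}\quad\text{when }2^{k-1}<L_j\le2^k.
$$

**The bank belongs to $\mathcal B_\varphi$.** For large $k$, the minimum equals its second argument. The sum of the $\xi_j$ in the $k$th range then has mean $(4+o(1))\varphi(2^{k+1})$, and its variance is no larger. It falls below $\varphi(2^{k+1})$ with probability $O(2^{-k/3})$. By Borel–Cantelli and (13), almost surely, for all large $k$,

$$
\mathcal I_n\ge\varphi(2^{k+1})\ge\varphi(\log n)\qquad\text{whenever }2^k<\log n\le2^{k+1}.
$$

**The rule can run forever.** Fix $z\in\mathbb R$. Lemma B.4 gives

$$
\sum_j\mathbb E_0\zeta_j^2\le C_z\sum_j\frac{\pi_j^2}{H_j}\le C_z'\sum_k2^{-k}\varphi(2^{k+1})^2<\infty.
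$$

Each $1+\zeta_j$ is positive, and $(\sqrt{1+\zeta_j}-1)^2\le\zeta_j^2$. By Kakutani's theorem, the average of $P_{z\tilde g}$ is equivalent to $P_0$. By (12), so is the average of $P_{zg}$.

Since $P_0(\tau=\infty)\ge1-\bar\alpha>0$, the event

$$
\{g:\ P_{zg}(\tau=\infty)>0\}
$$

has positive probability. Changing finitely many pairs $(\xi_j,V_j)$ changes $g$ by a square-summable sequence, so it does not affect this event. Kolmogorov's zero–one law gives the event probability one.

This holds for each $z$. By Fubini's theorem, almost every bank has $P_{zg}(\tau=\infty)>0$ for almost every $z$. ∎

### B.7 The fourth-power lower bound

*Proof of Theorem 5.1(b).* Put $\epsilon'=\epsilon/2$. Let epoch $k$ consist of the blocks with $(k-1)!<j\le k!$. Define

$$
\lambda_k=L_{k!},\qquad n_k=T_{k!},\qquad
\delta_k^4=\frac{2(1-\epsilon')\log k}{\kappa\lambda_k}.
$$

Then $\lambda_{k-1}/\lambda_k=k^{-5/4}$ and $\log\log(1/\delta_k)\sim\log k$. In particular,

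$$
\log n_k\sim(1-\epsilon')\,\mathcal N(\delta_k). \tag{15}
$$

In epoch $k$, choose

$$
A_j=c/\delta_k,\qquad \pi_j=H_j\delta_k^2/c^2.
$$

For large $k$, we have $\pi_j\le1/2$ and $\delta_k$ is decreasing. In the finitely many earlier epochs, set $\pi_j=0$ and $A_j=1$ instead. Since $A_j=O((kj)^{5/16})$ and $j>(k-1)!$, we have $A_j=O(j^{1/3})$. Also $\sum\pi_j=\infty$, because $\delta_k^2\lambda_k\to\infty$.

**The bank is logarithmic.** For large $j$, the variable $\xi_jA_j^2$ has mean $H_j$ and variance at most $A_j^2H_j$. Moreover,

$$
\sum_j\frac{A_j^2H_j}{L_j^2}\le C\sum_jj^{2/3+1/4-5/2}<\infty.
$$

Kolmogorov's strong law gives $\sum_{i\le j}\xi_iA_i^2\sim L_j$ almost surely. By (13), $\mathcal I_n\sim\log n$.

**Only epoch $k$ matters at gap $\delta_k$.** By (6) and (12), we may replace $g$ by $\tilde g$ and then set its coordinates after $n_k$ to zero. These two changes alter $P_{\delta_kg}(\tau\le n_k)$ by $O(\delta_k)$. After averaging over the bank, the remaining law has density $\prod_{j\le k!}(1+\zeta_j)$, with $z=\delta_k$ in (14).

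A block in an earlier epoch $i$ has $\delta_kA_j=c\delta_k/\delta_i\le c$, unless $\pi_j=0$. Lemma B.4 gives

$$
\sum_{j\le(k-1)!}\mathbb E_0\zeta_j^2\le C\delta_k^2\sum_{i<k}\delta_i^2\lambda_i=O(k^{-5/8}\log k)\to0.
$$

The product over those blocks therefore tends to one in $L^2(P_0)$. It is independent of

$$
D_k=\prod_{j\text{ in epoch }k}(1+\zeta_j).
$$

Let $Q_k$ have density $D_k$ relative to $P_0$. We have shown that

$$
\mathbb E_g\,P_{\delta_kg}(\tau\le n_k)=Q_k(\tau\le n_k)+o(1). \tag{16}
$$

**The evidence in epoch $k$ is limited.** With sums over this epoch, Lemma B.4 yields

$$
\begin{aligned}
\sum_j\mathbb E_0\zeta_j^2&\le(1+o(1))\,\kappa\delta_k^4\lambda_k=(2+o(1))(1-\epsilon')\log k,\\
\sum_j\mathbb E_0|\zeta_j|^3&\le C\sum_j\pi_j^3\le C\delta_k^6\lambda_k^{7/5}\to0.
\end{aligned}
$$

For $\zeta\ge-1/2$,

$$
(1+\zeta)\log(1+\zeta)\le\zeta+\frac{\zeta^2}2+C|\zeta|^3,\qquad
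(1+\zeta)\log^2(1+\zeta)\le\zeta^2.
$$

The blocks are independent under $Q_k$. Hence, under that law, $\log D_k$ has mean at most $(1-\epsilon'+o(1))\log k$ and variance $O(\log k)$. Chebyshev's inequality gives

$$
Q_k\big(D_k>k^{1-\epsilon'/2}\big)\to0. \tag{17}
$$

**The error budget cannot cover every epoch.** The law $Q_k$ averages signals with supremum norm at most $C_0\delta_k/\sqrt{n_{k-1}}$, by (12). Thus (6) gives

$$
Q_k(\tau\le n_{k-1})\le\bar\alpha+o(1).
$$

The events $\mathcal E_k=\{n_{k-1}<\tau\le n_k\}$ are disjoint, so $P_0(\mathcal E_k)\le1/k$ for infinitely many $k$. Along those indices, (17) gives

$$
Q_k(\mathcal E_k)\le k^{1-\epsilon'/2}P_0(\mathcal E_k)+o(1)\to0.
$$

Combining these bounds with (16) and Fatou's lemma,

$$
\mathbb E_g\liminf_kP_{\delta_kg}(\tau\le n_k)\le\bar\alpha.
$$

Some logarithmic bank therefore has $\liminf_kP_{\delta_kg}(\tau\le n_k)\le\bar\alpha$. On that bank, (15) gives $\mathcal I_{n_k}>(1-\epsilon)\mathcal N(\delta_k)$ for large $k$. Hence

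$$
\limsup_k\Pr_{\theta_c+\delta_k}\big(\mathcal I_\tau>(1-\epsilon)\mathcal N(\delta_k)\big)\ge1-\alpha_0-\alpha_1.\qquad∎
$$
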